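# The Price of Typing Roundoff Error: An Exponential Lower Bound for Polynomial-Size, Branch-Free Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Type systems such as Numerical Fuzz bound roundoff error by composing local sensitivities. When the resulting bound is pessimistic, one can try to rewrite the program. We prove that no efficient rewriting need exist. We construct a subtraction-free program with $O(n^3\log n)$ operations whose error in the relative precision metric is $O(n^{5/2}\log n)$ times the unit roundoff $u$ on all positive inputs, barring overflow and underflow. Every equivalent Numerical Fuzz program that executes polynomially many operations, rounds each of them, and does not branch on numbers has a typed error bound of at least $2^{n^{1-o(1)}}u$. The exponent is optimal up to the $o(1)$. The result allows higher-order functions, arbitrarily nested square roots, and any fixed finite set of additional scalar primitives with piecewise linear tropical limits. It also holds for programs that only approximate the function within a bounded factor on all positive inputs. The proof needs no complexity assumption. It rests on a new Gaussian width bound for finite Markov decision processes.

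## 1 Introduction

A rounding error analysis is useful when it is both cheap and reasonably sharp. Compositional analyses are cheap because they summarize each subcomputation by a few numbers. Those summaries discard correlations between errors, and we would like to know what this costs.

**Prior work: roundoff bounds from types.** Kellison and Hsu [1] introduced Numerical Fuzz, or $\Lambda_{\mathbf{num}}$, which adds a graded monad for rounding to the sensitivity types of Fuzz [2]. Its bounds hold for all positive inputs, and its checker handles programs with millions of operations. Where their benchmarks offer a comparison, the inferred bounds are within about a factor of two of the best alternative. This raises the question of how far the combination of speed and precision extends.

**Limits of an analysis: basics and challenges.** It is easy to write a program with a poor type. The expression $(xy)/y$ is assigned sensitivity $2$ in $y$, although its value does not depend on $y$. Such an example says little, because we can simplify it. A real limitation must survive *every* efficient implementation of the function, including ones designed for the type checker.

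This is a circuit lower bound problem. The language has division, so lower bounds for monotone circuits do not directly apply. On a logarithmic scale, its four operations behave like maximum, addition, subtraction and halving. These are the ingredients of general ReLU networks, for which superpolynomial lower bounds are notoriously difficult [3, 4].

**Our work: a gap that survives rewriting.** We exhibit a well-conditioned function with a small, accurate program. Among all its implementations of polynomial size that round every operation and do not branch on numbers, the best typed error bound is $2^{n^{1\pm o(1)}}u$. This exponential overestimate resembles the *wrapping effect* of interval arithmetic [5]. It cannot be removed by better type inference, by algebraic rewriting, or by adding primitives such as a fused multiply-add.

**Outline of paper.** Section 2 states the result and explains the approach. The technical development has four parts:

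- A stable program, and a translation from typing derivations to weighted piecewise linear circuits (Section 3).
- A bound on the Gaussian width of decision processes whose choices are confined to a subspace (Section 4).
- An adversary argument that applies this bound repeatedly (Section 5).
- Extensions to ReLU networks and to programs that begin by comparing their inputs (Section 6).

Sections 7 and 8 cover related work and open questions.

## 2 A Tour of the Lower Bound

Logarithms are natural unless marked otherwise. We write $|x|$ for the Euclidean norm and $|x|_1$ for the $\ell_1$ norm. The letter $C$ denotes a constant that may change between occurrences and depends at most on the signature.

### 2.1 Programs and Their Types

Following [1], we interpret $\mathbf{num}$ as $\mathbb R^{>0}$ with Olver's relative precision metric $RP(x,y)=|\log(x/y)|$. The products $\otimes$ and $\times$ combine distances by sum and by maximum, and $!_s$ scales distances by $s$. The basic operations are

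$$
\mathbf{add}:\mathbf{num}\times\mathbf{num}\multimap\mathbf{num},\qquad
\mathbf{mul},\mathbf{div}:\mathbf{num}\otimes\mathbf{num}\multimap\mathbf{num},\qquad
\mathbf{sqrt}:\ !_{1/2}\mathbf{num}\multimap\mathbf{num}.
$$

The construct $\mathbf{rnd}$ is the identity in the *ideal* semantics. In the *rounded* semantics it applies a function $\rho$ with $RP(x,\rho(x))\le u$. This model has no overflow or underflow.

We allow more primitives than these four. A type built from $k$ copies of $\mathbf{num}$ using $\otimes$, $\times$ and $!_s$, with $0<s<\infty$, measures distance by a norm $\nu$ on $\mathbb R^k$ in logarithmic coordinates. This norm depends only on the absolute values of the coordinates, and is nondecreasing in them.

**Definition 2.1 (Tame signature).** A signature is *tame* if it consists of finitely many non-expansive operations from such types to $\mathbf{num}$, and for each operation the *tropical limit*
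$$
x\mapsto\lim_{\tau\to\infty}\tau^{-1}\log op(e^{\tau x_1},\dots,e^{\tau x_k})
$$
exists and is piecewise linear with finitely many pieces.

The four basic operations are tame. So are maximum, minimum, fixed real powers, fused multiply-add and $\sqrt{x^2+y^2}$, at any valid type of the above form.

A *program* is a term with a typing
$$
x_1:_{s_1}\mathbf{num},\ \dots,\ x_q:_{s_q}\mathbf{num}\ \vdash\ e:M_r\mathbf{num}. \tag{1}
$$
The $s_i$ are its *sensitivities*, and the *grade* $r$ is its typed error bound. The program is *fully rounded* if every operation occurs in the form $\mathbf{let}\ y=\mathbf{op}(v)\ \mathbf{in}\ \mathbf{rnd}\ y$.

All term formers of $\Lambda_{\mathbf{num}}$ and all positive constants are allowed. However, a tame signature has no tests on numbers. Evaluation therefore takes the same steps on every input, and the operations it executes form a circuit. The *size* of the program is the number of these operations. Its *depth* is the length of the longest chain of dependencies among them.

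### 2.2 The Main Theorem

**Theorem 2.2.** *For every even $n\ge16$ there is an explicit function $f_n$ of at most $n^2$ positive variables with the following properties.*

1. *Every partial derivative of $\log f_n$ with respect to the logarithm of an input lies in $[-2,2]$. There is a fully rounded program for $f_n$ over the four basic operations, of size $O(n^3\log n)$, whose $RP$ error is $O(n^{5/2}\log n)\,u$ for every input and every $\rho$. This program has a typing with grade $n^{O(n)}u$.*

2. *Fix a tame signature. Let* (1) *be a program of size $S$ and depth $D$ whose ideal result is within a bounded factor of $f_n$ on all positive inputs. Put $L=\log(nS)$ and $\lambda=\sqrt{\log(DL)\log L}$. Then*
$$
\sum_i s_i\ \ge\ \frac1n\,2^{\,n/e^{C\lambda}}.
$$
*If the program is fully rounded, then also*
$$
r\ \ge\ \frac{u}{Cn}\,2^{\,n/e^{C\lambda}}.
$$

The bounded factor may depend arbitrarily on $n$ and on the program.

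Since $D\le S$, we have $e^{C\lambda}=n^{o(1)}$ whenever $S\le n^{o(\log n/\log\log n)}$. In particular, a fully rounded program of polynomial size has grade at least $2^{n^{1-o(1)}}u$, which part 1 nearly matches. At polynomial depth the theorem reaches much larger programs. For every $a$ there is $\delta>0$ such that $D\le n^a$ and $S\le 2^{n^\delta}$ force $r\ge2^{\sqrt n}u$ for large $n$.

Programs over the four basic operations compute analytic functions. For them, exact agreement with $f_n$ on any open box already gives the hypothesis of part 2. The theorem makes no claim about *approximating* $f_n$ on a bounded range.

### 2.3 Why Rewriting Does Not Help

In logarithmic coordinates, our program repeatedly flips the signs of some coordinates of a vector and then projects away one direction. Other inputs control the flips. Each stage is non-expansive in the Euclidean norm, so the true errors only add.

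Now give the inputs widely separated scales. A small input cannot affect the large-scale part of any intermediate value. In effect, the directions to be projected away are revealed one at a time, and every gate must commit to its response to each direction before it sees the next.

We measure the remaining freedom of a circuit by the Gaussian width of the gradients it can still produce, divided by its certified sensitivity. For a circuit of polynomial size, we show that each block of $n^{o(1)}$ suitable directions halves this quantity. A correct circuit must retain some freedom at the end, so its certified sensitivity is exponential.

The main difficulty is depth. Square roots let a circuit accumulate many tiny adjustments, and bounding them one at a time loses more than a block gains. Section 4 shows that a circuit with few gates cannot exploit this.

## 3 Programs and Circuits

### 3.1 A Stable Program

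For $1\le i\le n/2$, let $n_i=n-i+1$. Fix an $(n_i-1)\times n_i$ matrix $B_i$ such that:

- its kernel is spanned by the all-ones vector $\mathbf 1$;
- its singular values lie in $[1-n^{-2},1]$;
- its entries are multiples of $2^{-p}$, where $p=\lceil5\log_2n\rceil$.

To obtain one, take orthonormal rows spanning $\mathbf 1^\perp$, for instance the Helmert basis, and scale them by $1-n^{-2}/2$. Round all but the last entry of each row, and choose the last entry so that the row sums to zero. The perturbation has norm at most $2n^{3/2}2^{-p}\le n^{-2}/2$.

**Definition 3.1.** The inputs of $f_n$ are a positive *state* vector $X$ of length $n$ and positive *control* vectors $Y_i$ of length $n_i$. Stage $i$, for $i=1,\dots,n/2$, performs two updates of the state:
$$
X_j\leftarrow X_j\left(\frac{X_j+(1+Y_{ij})}{1+X_j(1+Y_{ij})}\right)^{2}\quad(j\le n_i),
\qquad\text{then}\qquad
X\leftarrow\exp(B_i\log X).
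$$
The result is $1+X_1$.

*Proof of Theorem 2.2, part 1.* The first update takes seven operations per coordinate, and their roundings contribute at most $14u$.

For the second update, compute each $X_j^{2^{-l}}$ with $l\le p$ by repeated square roots. Each has error at most $2u$. Every new coordinate is a product or quotient of at most $n(p+1)$ of these numbers. So a stage takes $O(n^2\log n)$ operations. In logarithmic coordinates, its output is within Euclidean distance $O(n^{3/2}\log n)\,u$ of the exact stage applied to its computed input.

With $z=\log X_j$ and $t=\log(1+Y_{ij})\ge0$, the first update is
$$
\psi(z,t)=z+2\log(e^z+e^t)-2\log(1+e^{z+t}).
$$
Write $\varsigma(a)=1/(1+e^{-a})$. Then
$$
\partial_z\psi=1-2\big(\varsigma(z+t)-\varsigma(z-t)\big)\in[-1,1],\qquad|\partial_t\psi|\le2.
$$
As $\|B_i\|\le1$, every stage is non-expansive in $\log X$ for the Euclidean norm. So is the final addition. Summing the local errors gives the error bound, and the chain rule gives the derivative bound.

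Finally, sequence the rounded operations with monadic binds. The typing rules bound the sensitivity of each intermediate value by its number of paths to the output. Each stage multiplies path counts by at most $n^{O(1)}$. The grade is at most $u$ times the sum of these sensitivities, which is $n^{O(n)}u$. ∎

The tropical limit $\Phi_n$ of $f_n$ has real inputs $z$ and $y_i$. Its stages are
$$
z_j\leftarrow z_j+2\max(z_j,t_j)-2\max(0,z_j+t_j),\quad t_j=\max(0,y_{ij}),
\qquad\text{then}\qquad z\leftarrow B_iz, \tag{2}
$$
and its result is $\max(0,z_1)$. The first update fixes $z_j$ when $y_{ij}=0$ and negates it when $y_{ij}\ge|z_j|$.

### 3.2 From Typing Derivations to Weights

**Definition 3.2 (Circuits and weights).** A *piecewise linear circuit* is built from inputs, the constant $0$, and gates. A gate $g$ applies a continuous function to its arguments $g_1,\dots,g_k$, and at each point this function agrees with one of finitely many linear forms $\alpha$, its *pieces*. The *size* counts inputs, gates, wires and pieces. The *weight* is $1$ at an input, $0$ at the constant, and
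$$
c(g)=\max_\alpha\sum_j|\alpha_j|\,c(g_j)
$$
at a gate. The weight of the circuit is that of its output.

We keep only pieces that agree with the gate on some nonempty open set. By continuity, these cover every point.

The only fact we need about the typing rules is that they are sound under *every* interpretation of $\mathbf{num}$.

**Theorem 3.3 (Soundness [1, Sections 4.3–4.4]).** *Interpret $\mathbf{num}$ as any metric space, the operations as non-expansive maps, and rounding as a map that moves each point by at most $u$. Then the ideal results of a program* (1) *on inputs $x$ and $x'$ are at distance at most $\sum_is_i\,d(x_i,x_i')$. On each input, its ideal and rounded results are at distance at most $r$.*

**Lemma 3.4 (Extraction).** *Under the hypotheses of Theorem 2.2, part 2, there is a circuit for $\Phi_n$ of size $O(S+n^2)$, depth at most $D$, and weight $c\le\sum_is_i$. If the program is fully rounded, then $c\le Cr/u$.*

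*Proof.* In the circuit of executed operations, replace every constant by $0$ and every operation by its tropical limit. The maps $\tau^{-1}\log op(e^{\tau x})$ are Lipschitz uniformly in $\tau$, so limits commute with composition. A bounded factor disappears in the limit. Hence the new circuit computes $\Phi_n$.

The tropical limit of an operation is non-expansive for its norm $\nu$. Its pieces therefore satisfy $\sum_j|\alpha_j|c_j\le\nu(c_1,\dots,c_k)$ for all $c_j\ge0$. Define $\bar c$ like $c$, but with $\bar c(g)=\nu(\bar c(g_1),\dots,\bar c(g_k))$. Then $c\le\bar c$.

Now interpret $\mathbf{num}$ as $[0,\infty)$ with the usual distance, each operation as its norm $\nu$, and rounding as $x\mapsto x+u$. Replace all constants by $0$. Neither the typing derivation nor the circuit of executed operations changes. The ideal result is $\bar c(\mathrm{out})$ when all inputs are $1$, and it is $0$ when all inputs are $0$. By soundness, $\bar c(\mathrm{out})\le\sum_is_i$.

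Suppose the program is fully rounded. Let $\bar e=0$ at inputs and constants, and let $\bar e(g)=1+\nu(\bar e(g_1),\dots,\bar e(g_k))$ at gates. On zero inputs the rounded result is at least $u\,\bar e(\mathrm{out})$, so $r\ge u\,\bar e(\mathrm{out})$.

Let $C_0$ be the largest value of $\nu(1,\dots,1)$ in the signature. If $\bar c\le1+C_0\bar e$ at the arguments of a gate $g$, the triangle inequality gives $\bar c(g)\le C_0\bar e(g)$. By induction, this holds at every gate. ∎

It remains to prove a statement about circuits.

**Theorem 3.5 (Size and weight).** *A piecewise linear circuit of size $S$ and depth $D$ that computes $\Phi_n$ has weight at least $2^{n/e^{C\lambda}}/n$, with $\lambda$ as in Theorem 2.2.*

## 4 Decision Processes and Gaussian Width

### 4.1 Preliminaries

For a polytope $Q$, let $\varphi_Q(x)=\max_{q\in Q}\langle x,q\rangle$. Its *Gaussian width* is $w(Q)=\mathbb E\,\varphi_Q(G)$, where $G$ is a standard Gaussian vector. Width is invariant under translation. We use four standard facts [6]:

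- $w(Q)\ge\operatorname{diam}(Q)/\sqrt{2\pi}$.
- $w(AQ)\le\|A\|\,w(Q)$ for a linear map $A$.
- The $L^2$ norm of a seminorm of $G$ is at most $C$ times its mean.
- The projection of $G$ on a $k$-dimensional subspace has norm above $\sqrt k+t$ with probability at most $e^{-t^2/2}$.

**Definition 4.1.** Let $N\ge16$ and $1\le T\le N$. An *$(N,T)$-process* has states in layers $0,\dots,T$, with a single *root* in layer $0$ and at most $N$ states per layer. Each nonterminal state has between $1$ and $N$ *actions*, which are probability distributions on the next layer. Each terminal state has a vector *label*.

A *strategy* chooses an action at each nonterminal state. Its *value* $q_g$ at a state $g$ is the expected terminal label when starting from $g$. Let $Q_g$ be the convex hull of these values over all strategies.

Backward induction gives
$$
Q_g=\operatorname{conv}\bigcup_a\ \sum_ha(h)\,Q_h, \tag{3}
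$$
where $a$ ranges over the actions at $g$. Throughout this section, $L=\log N$ and $\lambda=\sqrt{\log(TL)\log L}$.

### 4.2 Recentering a Process

A process may have small width although its labels are large. We first rebuild it on the scale of its width.

**Lemma 4.2 (Recentering).** *Given an $(N,T)$-process with $w(Q_{\rm root})>0$, there are points $p_g$, numbers $W_g\ge0$, and an $(N^4,T)$-process with labels of norm at most $1$, such that:*

1. *$0<W_{\rm root}\le C\sqrt L\,w(Q_{\rm root})$.*
2. *The new states are the old states with $W_g>0$, together with states that lead deterministically to a label. The new actions at $g$ correspond to the old ones.*
3. *If a strategy had value $q_g$ at such a state $g$, its new value is $(q_g-p_g)/W_g$.*

*Proof.* Write $\varphi_g=\varphi_{Q_g}$ and $w_g=w(Q_g)$. Let $p_g=\mathbb E[G\varphi_g(G)]$ be the Steiner point of $Q_g$. For an action $a$ at $g$, put
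$$
\delta_{g,a}=\sum_ha(h)p_h-p_g,\qquad \chi=\varphi_g(G)-\sum_ha(h)\varphi_h(G).
$$
Then $\delta_{g,a}=-\mathbb E[G\chi]$. By (3), $0\le\chi\le\varphi_g(G)+\varphi_g(-G)$. The right side is a seminorm with mean $2w_g$, so $\|\chi\|_{L^2}\le Cw_g$.

For a unit vector $x$, split $\mathbb E[|\langle G,x\rangle|\chi]$ according to whether $|\langle G,x\rangle|\le\tau$, and apply Cauchy–Schwarz to the tail. For $\tau=C\sqrt L$ with $C$ large, this gives
$$
|\delta_{g,a}|\le\tau\Big(w_g-\sum_ha(h)w_h\Big)+\frac{w_g}{T}.
$$
For $g$ in layer $t$, set $W_g=(\tau+1-t/T)\,w_g$. Since $\sum_ha(h)w_h\le w_g$, we obtain
$$
|\delta_{g,a}|+\sum_ha(h)W_h\le W_g.
$$

The new action moves to $h$ with probability $a(h)W_h/W_g$. With probability $|\delta_{g,a}|/W_g$, it enters a deterministic path to the label $\delta_{g,a}/|\delta_{g,a}|$. Otherwise it enters a path to the label $0$. These paths add at most $N^3+1$ states per layer.

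If $W_h=0$, then $Q_h=\{p_h\}$. Property 3 therefore follows by backward induction from
$$
q_g-p_g=\delta_{g,a}+\sum_ha(h)(q_h-p_h).\qquad∎
$$

### 4.3 Splitting a Finite-State Martingale

The $b$ increments of a martingale can have total length about $\sqrt b$ times its displacement. We show that, for a martingale with few final states, a factor $O(\log N)$ suffices once we remove a predictable low-dimensional part. To iterate this fact, we measure length in a particular way.

For a probability vector $\pi$ and a vector $x$ supported on the support of $\pi$, let $|x|_\pi^2=\sum_ix_i^2/\pi_i$. This is a Hilbert norm, and $|x|_1\le|x|_\pi$.

Fix an integer $1\le b\le N$. A *splitting* of a vector-valued function $Z$ consists of a probability vector $\pi$ and a decomposition $Z=U+V$, with $U$ supported on the support of $\pi$. Its *cost* at $h$ is
$$
|U(h)|_\pi+2b^2|V(h)|_1,
$$
which is at least $|Z(h)|_1$.

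**Lemma 4.3 (Splitting).** *Let $\gamma_0,\dots,\gamma_b$ be a finite Markov chain with $\gamma_0$ fixed and at most $N$ possible values of $\gamma_b$. Let $Z(\gamma_b)$ have a splitting whose cost has mean $\mu$ and maximum at most $\beta$. Put*
$$
Y_t(h)=\mathbb E[Z(\gamma_b)\mid\gamma_t=h],\qquad I_{t,g}(h)=Y_t(h)-Y_{t-1}(g).
$$
*For each $t$ and each possible value $g$ of $\gamma_{t-1}$, there are a subspace $F_{t,g}$ of dimension at most $b$ and a function $Z_{t,g}$ on the successors of $g$, with a splitting, such that:*

1. *$I_{t,g}-Z_{t,g}$ takes values in $F_{t,g}$, and $Z_{t,g}(\gamma_t)$ has mean zero given $\gamma_{t-1}=g$.*
2. *All the new costs are at most $7\beta$, and*
$$
\sum_{t=1}^b\mathbb E\,\mathrm{cost}_{t,\gamma_{t-1}}(\gamma_t)\le C\,(L\mu+\beta/N^2).
$$

*Proof.* Let $\Delta U_t$ and $\Delta V_t$ be the martingale increments of $U(\gamma_b)$ and $V(\gamma_b)$. They depend only on $(\gamma_{t-1},\gamma_t)$. Write $\mathbb E_{t-1}$ for conditioning on $\gamma_0,\dots,\gamma_{t-1}$. We will twice use the elementary inequality
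$$
y\le3L+N^{-3}e^y. \tag{4}
$$

*The Hilbert part.* In this step, all inner products and distances refer to $|\cdot|_\pi$. Let $f_t$ be the normalized component of $\Delta U_t$ orthogonal to the earlier increments, or $0$ if that component vanishes. Put $J=\sum_t(f_t-\mathbb E_{t-1}f_t)$. Orthogonality of martingale differences gives
$$
\sum_t\mathbb E\operatorname{dist}\big(\Delta U_t,\operatorname{span}\{\Delta U_l:l<t\}\big)=\mathbb E\langle J,U(\gamma_b)\rangle. \tag{5}
$$

Fix a unit vector $x$ and let $\xi_t=\langle f_t,x\rangle/2$. The $f_t$ are orthogonal on every trajectory, so $\sum_t\xi_t^2\le1/4$. Since $e^{\xi-\xi^2}\le1+\xi$ for $|\xi|\le1/2$, we have
$$
\mathbb E_{t-1}\exp(\xi_t-\mathbb E_{t-1}\xi_t-\xi_t^2)\le1.
$$
Hence $\mathbb E\,e^{\langle J,x\rangle/2}\le e^{1/4}<2$.

Apply (4) to $y=\langle J,x\rangle/2$, where $x$ is the direction of $U(\gamma_b)$. Bound the exponential by its sum over the at most $N$ possible directions. This shows that (5) is at most $6L\mu+4\beta/N^2$.

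Among the spans in (5) that can occur together with $\gamma_{t-1}=g$, let $F_{t,g}$ be one minimizing $\mathbb E[\operatorname{dist}(\Delta U_t,F)\mid\gamma_{t-1}=g]$. By the Markov property, using these subspaces does not increase (5). So the component $\Delta U_t^\perp$ orthogonal to $F_{t,\gamma_{t-1}}$ satisfies
$$
\sum_t\mathbb E|\Delta U_t^\perp|_\pi\le6L\mu+4\beta/N^2. \tag{6}
$$
Define $Z_{t,g}=\Delta U_t^\perp+\Delta V_t$. Property 1 holds because orthogonal projection is linear.

*Large coordinates.* Let $m_{t,i}=\mathbb E_{t-1}|\Delta V_{t,i}|$, which depends only on $\gamma_{t-1}$. Call coordinate $i$ *large* at time $t$ if $|\Delta V_{t,i}|>b\,m_{t,i}$. This event has conditional probability at most $1/b$. Let $V_t'$ consist of the large coordinates of $\Delta V_t$, with zeros elsewhere.

Let $\epsilon_{t,i}\in\{-1,0,1\}$ be the sign of $V'_{t,i}$, and put $J_i=\sum_t(\epsilon_{t,i}-\mathbb E_{t-1}\epsilon_{t,i})$. From $e^y\le1+y+y^2$ for $|y|\le1$, each centered term has conditional exponential moment at most $e^{1/b}$, with either sign. Thus $\mathbb E\,e^{|J_i|}\le2e$. Applying (4) to $|J_i|$ gives
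$$
\sum_t\mathbb E|V_t'|_1=\sum_i\mathbb E[J_iV_i(\gamma_b)]
\le3L\,\mathbb E|V(\gamma_b)|_1+2eN^{-3}\sum_h|V(h)|_1.
$$
Therefore
$$
2b^2\sum_t\mathbb E|V_t'|_1\le3L\mu+2e\beta/N^2. \tag{7}
$$

*The remaining coordinates.* Let $\tilde\pi=m_t/|m_t|_1$, or $\tilde\pi=\pi$ if $m_t=0$. Then $|\Delta V_t-V_t'|_{\tilde\pi}\le b|m_t|_1$, and Jensen's inequality gives
$$
\sum_tb\,\mathbb E|m_t|_1\le2b^2\,\mathbb E|V(\gamma_b)|_1\le\mu. \tag{8}
$$

Split $Z_{t,g}$ as $(\Delta U_t^\perp+\Delta V_t-V_t')+V_t'$, with probability vector $(\pi+\tilde\pi)/2$. Its cost is at most
$$
\sqrt2\,|\Delta U_t^\perp|_\pi+\sqrt2\,b|m_t|_1+2b^2|V_t'|_1.
$$
This is at most $(3\sqrt2+2)\beta\le7\beta$. The bound on the sum of the means follows from (6)–(8). ∎

### 4.4 Processes Confined to a Subspace

Let $A$ be the matrix whose columns are the labels of a process. Call a subspace $E$ *$\varepsilon$-thin* for these labels if
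$$
Az\in E\quad\Longrightarrow\quad|Az|\le\varepsilon|z|_1.
$$
If $Q_{\rm root}$ lies in a translate of such a subspace, its diameter is at most $2\varepsilon$. A set of that diameter can still have large width. The next theorem limits the width when the confinement holds at every state.

**Theorem 4.4 (Confinement).** *Suppose that every $Q_g$ of an $(N,T)$-process lies in a translate of one subspace $E$ that is $\varepsilon$-thin for its labels. Then $w(Q_{\rm root})\le\varepsilon\,e^{C\lambda}$.*

*Proof.* Put $j=\lceil\sqrt{\log(TL)/\log L}\,\rceil$ and $b=\lceil T^{1/j}\rceil$. Then
$$
j\le L,\qquad b\le N,\qquad T\le b^j\le N^2,\qquad \log b+j\log L=O(\lambda). \tag{9}
$$
Append deterministic layers so that there are exactly $b^j$ steps.

Let $\mathcal E=\{z:Az\in E\}$. Fix any strategy, and let $\iota(g)$ be its distribution of terminal states when starting from $g$. For every action $a$ at $g$,
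$$
\sum_ha(h)\iota(h)-\iota(g)\in\mathcal E, \tag{10}
$$
because $A$ maps this vector to a difference of two points of $Q_g$.

Now draw $G$, choose a strategy maximizing $\langle G,q_{\rm root}\rangle$, and run it. If $h_{\rm end}$ is the terminal state, then
$$
w(Q_{\rm root})=\mathbb E\langle G,A\iota(h_{\rm end})\rangle.
$$
The trajectory is a Markov chain conditionally on $G$, though it need not be one unconditionally.

*Step 1: contexts.* We divide time recursively into $b$ equal parts. The *context* of level $0$ is the sure event, and its *window* is the whole time interval.

Given a context $\kappa$ of level $l<j$, let $\gamma_0,\dots,\gamma_b$ be the states at the division points of its window. Its *children* are indexed by pairs $(t,g)$. The child $(t,g)$ has level $l+1$ and event $\kappa\cap\{\gamma_{t-1}=g\}$, and its window is the $t$-th part. We discard contexts of probability zero.

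Each context determines the state $g_\kappa$ at the start of its window, and depends only on the trajectory up to that time. Exactly $b^l$ contexts of level $l$ occur on each trajectory.

*Step 2: decomposing the outcome.* For each context $\kappa$ of level $l$, we construct a function $Z_\kappa$ of the state at the end of its window, a splitting of $Z_\kappa$, and a subspace $F_\kappa$ of dimension at most $lb$. They satisfy
$$
\mathbb E[Z_\kappa\mid\kappa]=0,\qquad Z_\kappa(h)-\iota(h)+\iota(g_\kappa)\in\mathcal E+F_\kappa \tag{11}
$$
for every possible end state $h$.

At level $0$, take $Z=\iota-\mathbb E\,\iota(h_{\rm end})$, with $U=0$, $V=Z$ and $F=0$. Condition (11) follows from (10).

Given $\kappa$, form an auxiliary Markov chain with transition probabilities $\mathbb P(\gamma_t=h\mid\kappa,\gamma_{t-1}=g)$. Each consecutive pair of states has the same law in this chain as in the true trajectory given $\kappa$. Apply Lemma 4.3 to this chain and $Z_\kappa$. For the child $\kappa'=(t,g)$, put
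$$
I_{\kappa'}=I_{t,g},\qquad Z_{\kappa'}=Z_{t,g},\qquad F_{\kappa'}=F_\kappa+F_{t,g}.
$$
Since $Y_0=0$, the increments telescope along every true trajectory:
$$
1_\kappa Z_\kappa=\sum_{\kappa'\text{ child of }\kappa}1_{\kappa'}I_{\kappa'}. \tag{12}
$$

By (10), $\mathbb E[\iota(\gamma_t)\mid G,\kappa']-\iota(g)\in\mathcal E$. Averaging over $G$ gives the same property for the auxiliary transitions. Backward induction from (11) then shows that $Y_t(h)-\iota(h)+\iota(g_\kappa)\in\mathcal E+F_\kappa$ for every $t$. Hence
$$
I_{\kappa'}(h)-\iota(h)+\iota(g)\in\mathcal E+F_\kappa.
$$
This proves (11) for $\kappa'$. We also obtain
$$
\mathbb E[I_{\kappa'}\mid G,\kappa']\in\mathcal E+F_\kappa,\qquad
\mathbb E[Z_{\kappa'}\mid G,\kappa']\in\mathcal E+F_{\kappa'}. \tag{13}
$$

Let $\mu_l$ be the sum of $\mathbb E[1_\kappa\mathrm{cost}_\kappa]$ over level $l$, and let $\beta_l$ be the largest cost at that level. Initially both are at most $4b^2$. Lemma 4.3 and $b^l\le N^2$ give $\beta_{l+1}\le7\beta_l$ and $\mu_{l+1}\le C(L\mu_l+\beta_l)$. Thus, for every $l\le j$,
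$$
\mu_l,\ \beta_l\ \le\ K:=4b^2(CL)^j. \tag{14}
$$

*Step 3: removing the exceptional directions.* The subspace $\mathcal E$ has codimension at most $jb$ in $\mathcal E+F_\kappa$. Equip the latter space with the $\ell_1$ norm. Lifting an Auerbach basis of the quotient gives a projection $P$ onto $\mathcal E$ of norm at most $jb+1$.

Let $H_\kappa$ be the sum of $A(F_\kappa+\ker P)$ and the space $H$ of the parent context. At level $0$, take $H_\kappa=0$. Then $\dim H_\kappa\le2j^2b$.

Write $\Pi_\kappa$ for the orthogonal projection onto $H_\kappa^\perp$. For $z\in\mathcal E+F_\kappa$ we have $\Pi_\kappa Az=\Pi_\kappa APz$. So thinness gives
$$
|\Pi_\kappa Az|\le\varepsilon'|z|_1\qquad(z\in\mathcal E+F_\kappa),\qquad\varepsilon'=(jb+1)\varepsilon. \tag{15}
$$

At level $j$, a window is a single step, so $\mathbb E[Z_\kappa\mid G,\kappa]$ takes at most $N$ values, one per action. Consider the lines spanned by the images of these values under $\Pi_\kappa A$, together with all the spaces $H_\kappa$. This is a deterministic family of at most $N^{4j}$ subspaces.

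Let $\Xi$ be the largest norm of the projection of $G$ on a member of this family. By the Gaussian tail bound and (9), we have $\mathbb E(\Xi-CL\sqrt b)_+\le N^{-2}$. Consequently, every random variable $\zeta\ge0$ satisfies
$$
\mathbb E[\Xi\zeta]\le CL\sqrt b\;\mathbb E\zeta+N^{-2}\sup\zeta. \tag{16}
$$

*Step 4: summing over levels.* Define
$$
\Gamma_l=\sum_{\kappa\text{ of level }l}\mathbb E\big[1_\kappa\langle G,\Pi_\kappa AZ_\kappa\rangle\big].
$$
Then $\Gamma_0=w(Q_{\rm root})$.

For a child $\kappa'$ of $\kappa$, we have $\Pi_{\kappa'}AZ_{\kappa'}=\Pi_{\kappa'}AI_{\kappa'}$, because $AF_{\kappa'}\subseteq H_{\kappa'}$. Also $\Pi_\kappa-\Pi_{\kappa'}=(\mathrm{Id}-\Pi_{\kappa'})\Pi_\kappa$, because $H_\kappa\subseteq H_{\kappa'}$. By (12),
$$
\Gamma_l-\Gamma_{l+1}=\sum_{\kappa'\text{ of level }l+1}\mathbb E\big[1_{\kappa'}\langle(\mathrm{Id}-\Pi_{\kappa'})G,\ \Pi_\kappa AI_{\kappa'}\rangle\big].
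$$
Condition each term on $G$ and $\kappa'$, and apply (13), (15) and Jensen's inequality. We get
$$
|\Gamma_l-\Gamma_{l+1}|\le\varepsilon'\,\mathbb E[\Xi\zeta],\qquad\zeta=\sum_{\kappa'\text{ of level }l+1}1_{\kappa'}|I_{\kappa'}|_1.
$$
In each auxiliary chain, an increment has mean norm at most twice that of $Z_\kappa$. So $\mathbb E\zeta\le2b\mu_l$, while $\sup\zeta\le2b^{l+1}\beta_l\le2N^2\beta_l$. By (14) and (16),
$$
|\Gamma_l-\Gamma_{l+1}|\le C\varepsilon'Lb^{3/2}K.
$$
The same bound holds for $|\Gamma_j|$. To see this, use the second half of (13), the lines from Step 3, and $\zeta=\sum_\kappa1_\kappa|Z_\kappa|_1$ summed over level $j$.

Adding these bounds gives $w(Q_{\rm root})\le C(j+1)\varepsilon'Lb^{3/2}K$. By (9), this is at most $\varepsilon e^{C\lambda}$. ∎

## 5 Establishing the Lower Bound

Fix a circuit for $\Phi_n$ of size $S$, depth $D$ and weight $c$. We return to $L=\log(nS)$ and the corresponding $\lambda$.

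### 5.1 Inputs at Separated Scales

A *history* $\omega$ consists of sign vectors $\theta_i\in\{\pm1\}^{n_i}$ for $i\le n/2$, followed by one final sign. Starting from $P_0=R_0=\mathrm{Id}$, define
$$
P_i=B_i\operatorname{diag}(\theta_i)P_{i-1},\qquad
R_i=R_{i-1}\operatorname{diag}(\theta_i)B_i^{+},\qquad
v_i=R_{i-1}\theta_i,\qquad v_*=R_{n/2}e_1.
$$
Here $B_i^+$ is the pseudoinverse and $e_1$ is the first coordinate vector. We have $P_iR_i=\mathrm{Id}$ and $P_iv_i=B_i\mathbf 1=0$. Any product of consecutive factors $\operatorname{diag}(\theta_i)B_i^+$ has norm at most $(1-n^{-2})^{-n/2}\le2$.

For small $\eta>0$, let $x(\omega)$ be the input
$$
y_i=\eta^{2i-2}\,\frac{\mathbf 1-\theta_i}{2},\qquad
z=\sum_{i=1}^{n/2}\eta^{2i-1}v_i\ \pm\ \eta^nv_*,
$$
where $\pm$ is the final sign.

We claim that the state of (2) after stage $i$ is $P_iz$. By induction, the state before stage $i$ is $P_{i-1}z=O(\eta^{2i-1})$. Each nonzero control at that stage equals $\eta^{2i-2}$, so the first update multiplies the state by $\operatorname{diag}(\theta_i)$. This proves the claim. It follows that $\Phi_n(x(\omega))$ is $\eta^n$ for the final sign $+$ and $0$ for the final sign $-$.

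At the input $x(\omega)$, choose an active piece $\alpha_g(\omega)$ for each gate $g$ of our circuit. Composing these pieces gives a linear form that agrees with $g$ at $x(\omega)$. Let $\nabla_g(\omega)\in\mathbb R^n$ be its vector of coefficients on the state inputs $z$. Then $|\nabla_g(\omega)|_1\le c(g)$.

**Lemma 5.1 (Commitment).** *For sufficiently small $\eta$, the following hold.*

1. *For every gate $g$, the number $\langle\nabla_g(\omega),v_i\rangle$ depends only on $\theta_1,\dots,\theta_i$.*
2. *$\langle\nabla_{\rm out}(\omega),v_*\rangle$ is $1$ for the final sign $+$ and $0$ for the final sign $-$.*

*Proof.* If $\omega$ and $\omega'$ share their first $i$ sign vectors, then $x(\omega)-x(\omega')=O(\eta^{2i})$. Each gate computes a Lipschitz function of the input, so its two values differ by $O(\eta^{2i})$.

For any fixed choices of pieces, this difference is a polynomial in $\eta$. Its coefficient of $\eta^{2i-1}$ is $\langle\nabla_g(\omega)-\nabla_g(\omega'),v_i\rangle$. If that coefficient is nonzero, the polynomial violates the Lipschitz bound for all small $\eta$, so those pieces cannot be the active ones. There are finitely many histories and choices of pieces, so one sufficiently small $\eta$ excludes all such cases.

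Part 2 follows in the same way, by comparing the polynomial at the output with $\eta^n$ or $0$. ∎

Fix such an $\eta$.

### 5.2 Reading a Circuit as a Process

We walk from the output towards the inputs. A state consists of a gate or input $g$ with $c(g)>0$, a sign, and a time $t$, where $g$ has depth at most $D-t$. The root is the output with sign $+$ at time $0$. There is also a sink.

Each piece $\alpha$ of a gate $g$ gives an action. With probability $|\alpha_j|c(g_j)/c(g)$, it moves to the argument $g_j$ and multiplies the sign by that of $\alpha_j$. With the remaining probability, it moves to the sink.

Inputs and the sink stay in place until time $D$. The state input $z_j$ with sign $\pm$ has label $\pm e_j$. Control inputs and the sink have label $0$. This defines an $(N,D)$-process with $N=2S+1$. By induction, the strategy that chooses the pieces $\alpha_g(\omega)$ has value $\pm\nabla_g(\omega)/c(g)$ at $(g,\pm)$.

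Given a prefix $\theta_1,\dots,\theta_i$, keep at each gate only the actions $\alpha_g(\omega)$ for histories $\omega$ that extend the prefix. Call the resulting process $\mathcal M_i$ and its root polytope $Q^{(i)}$. Extending the prefix only deletes actions. Define
$$
w_i=w\big(R_i^{\mathsf T}Q^{(i)}\big).
$$

**Lemma 5.2.** *For every prefix of length $i$, the following hold.*

1. *At each state of $\mathcal M_i$, the difference of any two values is orthogonal to $v_1,\dots,v_i$.*
2. *$w_i\ge1/(2c\sqrt{2\pi})$.*

*Moreover, $w_0\le\sqrt{2\log(2n)}$.*

*Proof.* Fix $l\le i$. By Lemma 5.1, the number $a_g=\langle\nabla_g(\omega),v_l\rangle$ is the same for all $\omega$ extending the prefix. So $a_g=\sum_j\alpha_ja_{g_j}$ for every retained action $\alpha$. Backward induction shows that every value $q$ at $(g,\pm)$ satisfies $\langle q,v_l\rangle=\pm a_g/c(g)$. This includes strategies that take their actions from different histories at different states, and proves part 1.

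Take two extensions of the prefix that differ only in the final sign. They give $q,q'\in Q^{(i)}$ with $\langle q-q',v_*\rangle=1/c$. Since $v_*=R_iy$ for some $y$ with $|y|\le2$, the set $R_i^{\mathsf T}Q^{(i)}$ has diameter at least $1/(2c)$. This proves part 2.

Finally, $Q^{(0)}$ lies in the convex hull of the $2n$ vectors $\pm e_j$. ∎

### 5.3 Choosing the Signs

**Lemma 5.3 (Thin subspaces).** *Let $L\le m\le\sqrt n$ and $i+m\le n/2$. Fix a prefix of length $i$ and at most $N^4$ labels of norm at most $1$ in $\mathbb R^{n-i}$. There are $\theta_{i+1},\dots,\theta_{i+m}$ and a subspace $E$ such that:*

1. *$E$ is $C(L/m)^{1/4}$-thin for the labels.*
2. *$R_i^{\mathsf T}x\in E$ whenever $x$ is orthogonal to $v_{i+1},\dots,v_{i+m}$.*

*Proof.* Choose the new signs independently and uniformly. For $y\in\mathbb R^{n-i}$, put $y^{(0)}=y$ and, for $1\le l\le m$,
$$
\xi_l(y)=\langle y^{(l-1)},\theta_{i+l}\rangle,\qquad
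y^{(l)}=(B_{i+l}^+)^{\mathsf T}\operatorname{diag}(\theta_{i+l})\,y^{(l-1)}.
$$
The map $\Psi y=m^{-1/2}(\xi_1(y),\dots,\xi_m(y))$ is linear. Let $E=\ker\Psi$. Since $\xi_l(R_i^{\mathsf T}x)=\langle x,v_{i+l}\rangle$, property 2 holds.

Fix $y$ with $|y|\le2$. Then $|y^{(l)}|\le4$ for all $l$. Given the earlier signs, $\xi_l$ is a Rademacher sum with variance $|y^{(l-1)}|^2$. So the variables $\xi_l^2-|y^{(l-1)}|^2$ are martingale differences with uniformly bounded conditional subexponential norms.

Bernstein's inequality for such differences [7, Theorem 2.19] bounds the probability that their sum exceeds $t$ in absolute value by $2\exp(-\min(t^2/m,\,t)/C)$. As $m\ge L\ge\log N$, with probability at least $1-N^{-10}$ we have
$$
\Big|\sum_l\big(\xi_l^2-|y^{(l-1)}|^2\big)\Big|\le C\sqrt{mL}.
$$
On this event $\sum_l\xi_l^2\le Cm$. The kernel and singular values of $B_{i+l}$ give
$$
|y^{(l)}|^2=\big(1+O(n^{-2})\big)\big(|y^{(l-1)}|^2-\xi_l^2/n_{i+l}\big).
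$$
Thus $\big||y^{(l)}|^2-|y|^2\big|\le Cm/n\le C/m$ for all $l$, and therefore
$$
\big||\Psi y|^2-|y|^2\big|\le C\sqrt{L/m}.
$$

By a union bound, some choice of signs achieves this for all of the at most $2N^8$ sums and differences of two labels. By polarization, $\Psi$ then changes each inner product of two labels by at most $C\sqrt{L/m}$. So if $A$ is the label matrix and $\Psi Az=0$, we have $|Az|^2\le C\sqrt{L/m}\,|z|_1^2$. ∎

### 5.4 Completing the Proof

*Proof of Theorem 3.5.* Let $m=\lceil e^{C_1\lambda}\rceil$ for a large constant $C_1$. Then $m\ge L$, because $\lambda\ge\log L$.

Suppose first that $m\le\sqrt n$. We claim that every prefix of length $i\le n/2-m$ has an extension with $w_{i+m}\le w_i/2$.

Multiply the labels of $\mathcal M_i$ by $R_i^{\mathsf T}$, and apply Lemma 4.2. We obtain an $(N^4,D)$-process $\mathcal N$ with labels of norm at most $1$ and with $W_{\rm root}\le C\sqrt L\,w_i$. Its labels depend only on the given prefix. Choose the next $m$ sign vectors and a subspace $E$ by applying Lemma 5.3 to these labels.

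Delete from $\mathcal N$ the actions that are absent from $\mathcal M_{i+m}$. By Lemma 5.2(1), Lemma 5.3(2) and Lemma 4.2(3), any two values at a state now differ by an element of $E$. So Theorem 4.4 applies. The root polytope of this process is
$$
\big(R_i^{\mathsf T}Q^{(i+m)}-p_{\rm root}\big)/W_{\rm root}.
$$
Passing from $R_i^{\mathsf T}$ to $R_{i+m}^{\mathsf T}$ applies a linear map of norm at most $2$. Hence
$$
w_{i+m}\le2\cdot C\sqrt L\,w_i\cdot C(L/m)^{1/4}e^{C\lambda}\le m^{-1/4}e^{C_2\lambda}\,w_i,
$$
where $C_2$ does not depend on $C_1$. Taking $C_1$ large enough proves the claim.

Apply the claim $k=\lfloor n/(2m)\rfloor\ge n/(4m)$ times. Lemma 5.2 gives
$$
\frac1{2c\sqrt{2\pi}}\le w_{km}\le2^{-k}\sqrt{2\log(2n)}.
$$
For $n\ge16$ we have $4\sqrt{\pi\log(2n)}\le n$, so $c\ge2^{n/(4m)}/n$.

If instead $m>\sqrt n$, Lemma 5.1(2) and $|v_*|\le2$ give $c\ge1/2\ge2^{n/m^2}/n$. In both cases $c\ge2^{n/e^{C\lambda}}/n$. ∎

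*Proof of Theorem 2.2, part 2.* Combine Lemma 3.4 with Theorem 3.5. Replacing $S$ by $O(S+n^2)$ changes $\lambda$ by at most a constant factor. ∎

## 6 Extending the Lower Bound

### 6.1 Extension: Comparing the Inputs

The language of [1] also supports conditionals on exact data. After a small change to the function, an initial round of comparisons does not help, however many branches it creates.

**Corollary 6.1.** *Let $g_n(X,X',X'')=f_n(X/(X'X''))$, where $X$, $X'$ and $X''$ are full input vectors of $f_n$ and the arithmetic is coordinatewise. Suppose an implementation compares its inputs with each other and with finitely many constants, and then runs a program over a fixed tame signature chosen by the outcomes. If its ideal result is within a bounded factor of $g_n$ on all positive inputs, then some branch satisfies the lower bounds of Theorem 2.2 for its own size and depth.*

*Proof.* Choose $a=(x,x',x'')$ with $x=x'+x''$ and with all coordinates distinct and nonzero. For $a'$ near $a$ and $\tau$ large, the inputs $e^{\tau a'}$ all select the same branch. The circuit extracted from that branch computes $\Phi_n(x-x'-x'')$ near $a$.

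Replace every gate by its directional derivative at the values its arguments take on $a$. This only deletes pieces. By the chain rule and homogeneity, the new circuit computes $\Phi_n(x-x'-x'')$ everywhere. Set $x'=x''=0$ and apply Theorem 3.5. Neither step increases the weight, which is bounded by the type as in Lemma 3.4. ∎

### 6.2 Extension: ReLU Networks

The *path norm* of a feedforward ReLU network is the sum, over input-output paths, of the product of the absolute weights [8]. For a layered network it is at most the product of the layers' $\ell_\infty$ operator norms.

**Corollary 6.2.** *The function $\Phi_n$ is $2$-Lipschitz in each coordinate and has a ReLU network with $O(n^3)$ weights. Every ReLU network of size polynomial in $n$ that computes $\Phi_n$ exactly on all inputs has path norm at least $2^{n^{1-o(1)}}$, whatever its depth and real weights.*

*Proof.* The first sentence follows from (2) and Theorem 2.2, part 1. Given any network for $\Phi_n$, scale the input by $\tau$, divide the output by $\tau$, and let $\tau\to\infty$. This removes the biases without changing the function or the other weights. Each neuron is now a gate with at most two pieces, and the weight of the circuit is its path norm. Apply Theorem 3.5. ∎

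**Remark (The role of size).** Some size restriction is necessary in Theorem 3.5. A continuous piecewise linear function on $\mathbb R^q$ is a maximum of minima of its linear pieces [9]. For $\Phi_n$, this gives a very large circuit of weight at most $2n^2$.

## 7 Related Work

**Type systems for numerical error.** The closest work is Numerical Fuzz [1], which proves soundness and evaluates precision experimentally. Bean [10] and the work of Zielinski and Hsu [11] develop compositional analyses of backward error. We know of no earlier lower bound on typed roundoff error that ranges over all polynomial-size approximations of a function.

Duet [12] and Bunched Fuzz [13] support Euclidean metrics on vectors. Their vector-valued primitives fall outside our theorem. Indeed, our accuracy proof in Section 3.1 is a Euclidean sensitivity analysis.

**Overestimation in static analysis.** The wrapping effect goes back to Moore [5], and zonotope methods such as Kühn's [14] are designed to control it. Kuang et al. [15] study why multiplicative Lipschitz bounds for networks are loose, and how training can tighten them. Wang et al. [16] prove existence and computational hardness results for networks that interval analysis can certify.

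Closest in spirit is the theorem of Ikenmeyer et al. [17] that requiring Boolean circuits to be hazard-free can force an exponential increase in size. Their proof reduces to monotone complexity. Our proof uses a different mechanism, and it tolerates an exponentially loose certificate.

**Circuits and polytopes.** Fomin, Grigoriev and Koshevoy [18] study subtraction-free circuits with division and their tropical counterparts. Hertrich and Loho [3] derive exponential lower bounds for monotone and input-convex networks from extension complexity. Bakaev, Brunck and Yehudayoff [19] study the depth needed to approximate polytopes by the operations in (3). Vardi et al. [4] identify complexity barriers to size lower bounds for approximation by general networks. Theorem 3.5 permits arbitrary signs and depth, but it concerns exact computation and trades size against weight.

**Sources of the techniques.** Several ingredients are borrowed:

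- Reading normalized weights as a random walk follows the path-sampling view of Barron and Klusowski [20].
- Lemma 5.1 is a finite form of Nesterov's lexicographic differentiation [21].
- Charging the movement of Steiner points to a loss of width is the method of Bubeck et al. [22] for chasing nested convex bodies.
- The separation of large and predictably bounded increments in Lemma 4.3 is in the style of Davis's decomposition [23].
- Thin sections originate with Kashin [24]. Lemma 5.3 adapts random sign projections [25] and the coherence argument from sparse recovery [26].

To our knowledge, Theorem 4.4 and its use across separated scales are new.

## 8 Conclusion and Future Directions

We have shown that the gap between true and typed roundoff error can remain exponential over all polynomial-size, branch-free, fully rounded implementations of a function. The lower bound uses the typing rules only through Theorem 3.3. It therefore applies to any other rules for the same terms that satisfy that theorem.

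Three questions remain open. First, does a polynomial weight force exponential size at unrestricted depth? This would follow if the factor $e^{C\lambda}$ in Theorem 4.4 could be replaced by a power of $\log N$. Second, does a similar gap hold for a standard problem in numerical linear algebra? Third, can a type system with Euclidean vector primitives certify every efficient, accurate subtraction-free program, after rewriting, with only polynomial overhead?
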